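# Learning from noisy labels via early stopped hinge loss diagonal descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinge loss diagonal descent is a dual solver for the support vector machine that converges to the max margin separator of a separable sample. Whether early stopping makes it a sound learning algorithm for random, noisy data was left open. We show that it does, for every polynomial decay of the regularization parameter. The last iterate satisfies the oracle inequality of Tikhonov regularization, for a loss that is selected by the decay and is in general not the hinge loss. In particular, a hard margin solver stopped early is universally consistent and estimates class probabilities at the minimax rate. An average of the inertial iterates achieves the same in the square root of the number of steps. In contrast, the last inertial iterate fails to be universally consistent for every a priori stopping rule in the corresponding range.

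## 1 Introduction

An iterative method regularizes if it selects a meaningful solution from exact data and can be stopped before it fits the noise in corrupted data. For least squares both properties are well understood, and early stopped gradient descent is statistically optimal [18, 24]. In classification, the meaningful solution is the max margin separator. Gradient descent on the logistic loss approaches it only at a logarithmic rate [19]. Dual solvers for the support vector machine (SVM) reach it much faster, but their intermediate iterates are usually regarded as unfinished computations rather than as estimators.

Apidopoulos, Poggio, Rosasco and Villa [1] proposed to treat such a solver as a regularization method. Building on [9, 12], they run projected gradient on the SVM dual while the regularization parameter tends to zero. For a fixed separable sample they prove linear convergence to the max margin solution, and they bound the effect of flipping $N$ labels. They leave open stochastic noise, margin conditions, random inputs, a posteriori stopping, and the behavior of their inertial scheme under noise.

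In this paper we address these questions, without assuming separability. The obstacle is that the iteration is not a descent method for an empirical risk. Under noise its multipliers diverge, and its update depends on their whole history. We show that it nevertheless satisfies the basic inequality of gradient descent, with the same constants, for a smoothed hinge loss. This leads to three conclusions.

1. For every schedule $\lambda_t\propto t^{-\theta}$, the last iterate satisfies a Tikhonov-type oracle inequality and is universally consistent. The relevant loss is the hinge if $\theta<1$, a Huberized hinge if $\theta=1$, and the squared hinge if $\theta>1$.
2. For fast schedules, including the plain hard margin solver, early stopping estimates the conditional class probability at the minimax rate. The soft margin SVM, by comparison, targets only the more likely label.
3. Inertia preserves these guarantees in quadratically fewer steps if the iterates are averaged. Without averaging it destroys consistency.

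Section 2 sets up the statistical problem and Section 3 describes the algorithms. Section 4 states the results and compares them with earlier work. Section 5 concludes, and Appendix A contains the proofs.

### 1.1 Notation

Throughout, $\mathcal H$ is a separable Hilbert space. We equip $\mathbb R^n$ with the **normalized** inner product $\langle a,b\rangle=\frac1n\sum_i a^ib^i$ and the associated norm. The vector of ones is $\mathbf 1$, and $s_+=\max\{s,0\}$ acts coordinatewise. We write $[f]=\max\{-1,\min\{1,f\}\}$ for the clipping of a function, which preserves its sign. The symbol $\lesssim$ hides constants that depend only on the parameters $\theta,c,\alpha$ of the algorithms and on the constants in the assumptions.

## 2 Background: explicit and implicit regularization with random data

Let $(x,y)\in\mathcal H\times\{-1,1\}$ have distribution $P$, with $\|x\|\le1$. Write $f_w(x)=\langle w,x\rangle$ and $f_P(x)=\mathbb E[y\mid x]$. Kernel methods are included by letting $x$ be a feature vector. The misclassification error of $\operatorname{sign}f$ is $\mathcal R(f)$, and its minimum over measurable functions is $\mathcal R_*$.

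**Noise model.** We draw $n$ independent examples from $P$. Then at most $N$ labels are flipped by an adversary who sees the sample, and $(x_i,y_i)_{i\le n}$ denotes the result. This combines stochastic noise with the noise model of [1].

**Loss functions.** For $c\in(0,\infty]$ let
$$
h_c(s)=\sup_{0\le v\le c}\Big(vs-\frac{v^2}2\Big).\tag{2.1}
$$
We use the hinge loss $\ell(m)=(1-m)_+$ and the Huberized hinge losses $\ell(m)=h_c(1-m)$. Up to scaling, $c=\infty$ gives the squared hinge and $c=2$ the modified Huber loss of [25]. Set
$$
L(f)=\mathbb E\,\ell(yf(x)),\qquad L_n(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \mathcal E(f)=L(f)-L_*,
$$
where $L_*$ is the minimum of $L$ over measurable functions. Clipping does not increase these losses, so the minimum is attained at some $f_\ell$ with values in $[-1,1]$.

If $c\ge2$, then $h_c(1-yf)\le\frac12(y-f)^2$, with equality when $|f|\le1$. Hence
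$$
\mathcal E([f])=\tfrac12\|[f]-f_P\|_{L^2(P)}^2,\qquad \mathcal E(f)\le\tfrac12\|f-f_P\|^2_{L^2(P)}.\tag{2.2}
$$

The following two assumptions are standard. Both hold automatically with $p=1$ and $\kappa=0$.

**Assumption 1 (Capacity).** Either $p=1$, or $p\in(0,1)$ and there is a constant $V_1$ with the following property. For every empirical measure $\mu$ on the support of $x$ and every $\varepsilon>0$, the class $\{f_w:\|w\|\le1\}$ is covered by at most $\exp(V_1\varepsilon^{-2p})$ balls of radius $\varepsilon$ in $L^2(\mu)$.

**Assumption 2 (Variance).** There are $\kappa\in[0,1]$ and $V_2$ such that, for all $f$ with values in $[-1,1]$,
$$
\mathbb E\big(\ell(yf(x))-\ell(yf_\ell(x))\big)^2\le V_2\,\mathcal E(f)^\kappa.
$$

By (2.2), Assumption 2 holds with $\kappa=1$ when $c\ge2$. For the hinge loss it holds with $\kappa=q/(q+1)$ under the margin condition $P(|f_P|\le s)\lesssim s^q$ [20, Chapter 8].

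**Tikhonov (explicit) regularization.** Our benchmark is, for $\tau\ge1$,
$$
\Phi(\tau)=\inf_{w\in\mathcal H}\Big\{\mathcal E(f_w)+\frac{1+\|w\|^2}{\tau}+\frac Nn\,\ell(-1-\|f_w\|_\infty)\Big\}+\Big(\frac{\tau^p}{n}\Big)^{\nu},\qquad \nu=\frac1{2-p-\kappa+\kappa p}.\tag{2.3}
$$
Here the supremum norm is over the support of $x$. For $N=0$, these are the leading terms of the classical oracle inequality for the clipped minimizer of $L_n(f_w)+\|w\|^2/\tau$ [20, Theorem 7.23]. Multiplying $\tau$ by a constant changes $\Phi$ by at most a constant factor.

**Iterative (implicit) regularization.** The aim is to obtain the bound $\Phi(\tau)$ from a single run of an algorithm, with $\tau$ determined by the number of steps.

## 3 Diagonal descent and its schedule

Define $Z:\mathcal H\to\mathbb R^n$ by $(Zw)^i=y_i\langle w,x_i\rangle$. Then $Z^*a=\frac1n\sum_ia^iy_ix_i$ and $\|Z\|\le1$. A *schedule* is an increasing sequence $C_t=1/\lambda_t$ with $C_0=0$.

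> **Algorithm 1 (Diagonal descent).** Set $a_0=0$, $w_0=0$. For $t\ge0$,
> $$a_{t+1}=\operatorname{proj}_{[0,C_{t+1}]^n}(a_t+\mathbf 1-Zw_t),\qquad w_{t+1}=Z^*a_{t+1}.$$

For the inertial scheme fix $\alpha\ge3$ and let $\alpha_t=t/(t+\alpha)$. For any sequence $(b_t)$, write $\tilde b_t=b_t+\alpha_t(b_t-b_{t-1})$, with $\tilde b_0=b_0$.

> **Algorithm 2 (Inertial diagonal descent).** Set $a_0=0$, $w_0=0$. For $t\ge0$,
> $$a_{t+1}=\operatorname{proj}_{[0,C_{t+1}]^n}(\tilde a_t+\mathbf 1-Z\tilde w_t),\qquad w_{t+1}=Z^*a_{t+1}.$$

These are the algorithms of [1], started at zero and normalized for the averaged loss. The dual variable of [1] is $-a_t/n$, its step size is $1/n$, and its momentum counter starts at one instead of zero. A smaller step is equivalent to shrinking the inputs and rescaling the schedule, so it is also covered.

For Algorithm 1 we take $C_t=ct^\theta$ with $c,\theta>0$, and associate a loss with each schedule.

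| Schedule | Loss $\ell(m)$ | Effective parameter $\tau_t$ |
|---|---|---|
| $\theta<1$ | $(1-m)_+$ | $t^\theta$ |
| $\theta=1$ | $h_c(1-m)$ | $t$ |
| $\theta>1$ | $\frac12(1-m)_+^2$ | $t$ |

For $\theta=1$ we allow $c=\infty$. This is projected gradient on the hard margin dual, a batch form of the kernel Adatron [11]. We call a schedule *fast* if $\theta>1$, or if $\theta=1$ and $c\ge2$. The relations (2.2) hold for fast schedules.

For Algorithm 2 we take
$$
C_t=cA_t,\qquad A_t=\frac{t(t+2\alpha+1)}{2(\alpha+1)},\qquad c\in(0,\infty],\tag{3.1}
$$
with the loss $h_c(1-m)$. Since $A_{t+1}=\tilde A_t+1$, this is the inertial analogue of $\theta=1$.

## 4 Main results and statistical analysis

The first result is deterministic and contains the main mechanism.

**Theorem 4.1 (Basic inequality).** *Let $C_t=ct$ with $c\in(0,\infty]$, and let $H_c(w)=\frac1n\sum_ih_c(1-y_i\langle w,x_i\rangle)$. For every sample, separable or not, every $t\ge1$ and every $w\in\mathcal H$, Algorithm 1 satisfies*
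$$
H_c(w_t)+\frac{\|w_t-w\|^2}{2t}\le H_c(w)+\frac{\|w\|^2}{2t}.\tag{4.1}
$$

Inequality (4.1) is the classical guarantee for gradient descent on $H_c$. Algorithm 1 is a different iteration: it can withdraw the weight given to an example, which is what allows it to reach the max margin solution.

**Theorem 4.2 (Oracle inequality).** *Let $C_t=ct^\theta$, let $\ell$ be the associated loss, and suppose that Assumptions 1 and 2 hold. For all $n,t\ge1$ and $N\ge0$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E([f_{w_t}])\lesssim
\begin{cases}
\Phi(t)&\text{if }\theta\ge1,\\[2pt]
\Phi(t^\theta)+t^{-\theta}\sum_{s=1}^ts^{2\theta-2}&\text{if }\theta<1.
\end{cases}\tag{4.2}
$$

The extra term tends to zero, and it is absorbed by $\Phi(t^\theta)$ when $\theta<1/2$.

**Corollary 4.1 (Universal consistency).** *Suppose that $\inf_w\mathcal E(f_w)=0$, as holds for every distribution when the kernel is universal. Let $t_n\to\infty$, $\tau_{t_n}/n\to0$ and $N/n\to0$. Then, for all $c$ and $\theta$,*
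$$
\mathbb E\,\mathcal R(f_{w_{t_n}})\to\mathcal R_*.
$$
*If the schedule is fast, then also $\mathbb E\|[f_{w_{t_n}}]-f_P\|^2_{L^2(P)}\to0$.*

**Corollary 4.2 (Minimax rates and a posteriori stopping).** *Let the inputs have a bounded density on $[0,1]^d$, and use a kernel of the Sobolev space $H^s$, $s>d/2$. Suppose that $f_P$ lies in a ball of $H^r$, $0<r\le s$, and that $N=0$. For a fast schedule and $t\asymp n^{2s/(2r+d)}$,*
$$
\mathbb E\|[f_{w_t}]-f_P\|^2_{L^2(P)}\lesssim n^{-\frac{2r}{2r+d}},\qquad \mathbb E\,\mathcal R(f_{w_t})-\mathcal R_*\lesssim n^{-\frac r{2r+d}}.
$$
*The same bounds hold without knowledge of $r$ if $t\le n^{2s/d}$ is chosen to minimize the square loss of $[f_{w_t}]$ on an independent sample of size $n$.*

Both rates are minimax optimal [23].

**Remark 4.1 (Margin conditions).** Let $N=0$ and suppose that $\inf_w\{\mathcal E(f_w)+\|w\|^2/\tau\}\lesssim\tau^{-\beta}$ for some $\beta\in(0,1]$. If $\theta<1/2$ or $\theta\ge1$, optimizing (4.2) gives
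$$
\mathbb E\,\mathcal E([f_{w_t}])\lesssim n^{-\beta\nu/(\beta+p\nu)}.
$$
A margin condition with exponent $q$ enters through $\kappa=q/(q+1)$ for slow schedules, where $\mathcal R-\mathcal R_*\le\mathcal E$. For fast schedules $\nu=1$, and it enters through $\mathcal R-\mathcal R_*\lesssim\mathcal E^{(q+1)/(q+2)}$ [4].

**Remark 4.2 (Parameter choice).** On separable samples the schedule does not affect the limit [1]. Under noise it determines what is learned. For the hinge loss,
$$
\mathcal E([f])=\mathbb E\big(|f_P|\,\big|[f]-\operatorname{sign}f_P\big|\big),
$$
so slow schedules estimate $\operatorname{sign}f_P$, whereas fast schedules estimate $f_P$ itself. For $\theta>1$ the amount of regularization in (4.2) is $1/t$, however small $\lambda_t$ is.

### 4.1 Comparison to other results on early stopping in classification

The stability theorem of [1] bounds the distance to the max margin solution of a fixed separable sample. The results of [9, 12] also concern deterministic perturbations. None of them bounds the test error. To our knowledge, Theorem 4.2 is the first statistical guarantee for a dual SVM solver that is regularized by its stopping time.

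Such guarantees are known for primal methods, including least squares [18, 24], boosting [26], the subgradient method [14] and logistic regression [8, 22]. The derivation of risk bounds from inequalities like (4.1) is developed in [17]. The rates in Corollary 4.2 are those of least squares, and they cannot be improved. What is new is that they are attained by an iteration which, left running on separable data, converges linearly to the max margin separator.

Two earlier observations are related to the change of loss. Iusem and De Pierro [13] showed that a simultaneous version of Hildreth's dual method converges to a least squares solution of inconsistent inequalities. Chizat [10] showed that the increments of an annealing schedule relax the constraints in Sinkhorn's algorithm. Our results require finite-time bounds for the last iterate that are uniform over samples.

### 4.2 Stability of the inertial method

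For $T\ge1$ define the tail average
$$
\bar w_T=\frac{\sum_{t=\lfloor T/2\rfloor}^{T-1}(t+\alpha)\,\tilde w_t}{\sum_{t=\lfloor T/2\rfloor}^{T-1}(t+\alpha)}.
$$

**Theorem 4.3 (Acceleration).** *Under Assumptions 1 and 2, Algorithm 2 with the schedule (3.1) satisfies, for all $n,T\ge1$ and $N\ge0$,*
$$
\mathbb E\,\mathcal E([f_{\bar w_T}])\lesssim\Phi(T^2).
$$
*Consequently Corollary 4.1 holds for $\bar w_{t_n}$ whenever $t_n\to\infty$ and $t_n^2/n\to0$, with "fast" meaning $c\ge2$. For $c\ge2$, the rates of Corollary 4.2 are reached in $O(n^{s/(2r+d)})$ steps.*

For least squares, the last iterate of Nesterov's method is itself a regularized solution [15, 16]. Here the averaging cannot be dropped.

**Theorem 4.4 (Inconsistency of the last iterate).** *Let $\mathcal H$ be infinite dimensional, $\alpha\ge3$, $c\in[2,\infty]$ and $N=0$. For every sequence $t_n\to\infty$ with $t_n^2/n\to0$, there is a distribution $P$ with $\inf_w\mathcal E(f_w)=0$ such that Algorithm 2 with the schedule (3.1) satisfies*
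$$
\limsup_{n\to\infty}\ \mathbb P\Big(\mathcal R(f_{w_{t_n}})-\mathcal R_*\ge\frac16\Big)=1.
$$

For the same distribution and stopping times, Algorithm 1 and the average $\bar w_{t_n}$ are both consistent.

**Remark 4.3 (Mechanism).** After $t$ inertial steps a multiplier can move at a speed of order $t$, while the other multipliers compensate for its motion. If it hits zero it stops at once. The others do not, and the classifier receives a large kick. The proof times such a collision at step $t_n$, and shows that failure is generic, in the sense of Baire, within a family of distributions. This differs from the sensitivity of Nesterov's method to small perturbations found in [2]: our conclusion concerns the test error under one fixed distribution.

## 5 Conclusion and possible future work

Early stopping turns hinge loss diagonal descent into a consistent learning algorithm, with optimal rates for fast schedules. The schedule selects the loss, and inertia must be combined with averaging when the stopping time is fixed in advance.

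Several questions remain. Our bounds are in expectation and do not cover logarithmic schedules. Theorem 4.4 leaves open whether validation can always select a good unaveraged inertial iterate. It would also be interesting to extend Theorem 4.1 to other regularizers and to coordinate solvers.

## A Appendix

Section A.1 contains the probabilistic tool and Section A.2 the deterministic estimates. The theorems are proved in Sections A.3–A.6.

### A.1 General lemmas

The following is a standard localization argument in the manner of [3, 20].

**Lemma A.1.** *For each $\tau\ge1$ there is a number $0\le\omega(\tau)\lesssim\Phi(\tau)$ such that every bounded random vector $w$, possibly depending on the data, satisfies*
$$
\tfrac12\mathbb E\,\mathcal E([f_w])\le\mathbb EL_n([f_w])-L_*+\frac{\mathbb E\|w\|^2}{\tau}+\omega(\tau).\tag{A.1}
$$
*Every deterministic $w$ satisfies*
$$
\mathbb EL_n(f_w)\le L_*+e(w),\qquad e(w):=\mathcal E(f_w)+\tfrac Nn\ell(-1-\|f_w\|_\infty).\tag{A.2}
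$$

*Proof.* Flipping $N$ labels changes $L_n(f)$ by at most $\frac Nn\ell(-\|f\|_\infty)$. This proves (A.2) and reduces (A.1) to the case $N=0$.

Let $P_n$ be the empirical measure, and set
$$
g_w=\ell(y[f_w])-\ell(yf_\ell),\qquad J(w)=\tfrac12Pg_w+\frac{\|w\|^2}\tau,\qquad \Omega=\sup_w\big((P-P_n)g_w-J(w)\big)_+.
$$
It suffices to show that $\mathbb E\Omega\lesssim r_0:=(\tau^p/n)^\nu+1/\tau$. Since $|g_w|\le2$, we may assume $r_0\le1$.

For $r\ge r_0$ let $S(r)=\sup_{J(w)\le r}|(P-P_n)g_w|$. On this class $\|w\|^2\le\tau r$, where $\tau r\ge1$, and $Pg_w^2\le\sigma^2:=V_2(2r)^\kappa$. We claim that
$$
\mathbb ES(r)\lesssim\sqrt{rr_0}.\tag{A.3}
$$
The map $m\mapsto\ell([m])$ is $2$-Lipschitz. For $p=1$, symmetrization and contraction give $\mathbb ES(r)\lesssim\sqrt{\tau r/n}$, which implies (A.3).

For $p<1$, let $U$ be the expected Rademacher complexity of the class. Contraction gives $\mathbb E\sup P_ng_w^2\lesssim\sigma^2+U$. Dudley's integral and Assumption 1 then give $U\lesssim n^{-1/2}(\tau r)^{p/2}(\sigma^2+U)^{(1-p)/2}$. Hence
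$$
\mathbb ES(r)\le2U\lesssim\Big(\frac{\tau^p}n\Big)^{1/2}r^{(p+\kappa-\kappa p)/2}+\Big(\frac{\tau^p}n\Big)^{1/(1+p)}r^{p/(1+p)}.
$$
Since $\tau^p/n\le r_0^{1/\nu}\le r_0$, both terms are at most $r_0$ at $r=r_0$. Both exponents of $r$ are at most $1/2$, so (A.3) follows.

By Bousquet's inequality [7], $S(r)\lesssim\mathbb ES(r)+\sigma\sqrt{u/n}+u/n$ with probability at least $1-e^{-u}$. Moreover,
$$
nr_0^{2-\kappa}=nr_0^{1/\nu}\,r_0^{p(1-\kappa)}\ge\tau^p\tau^{-p}=1.
$$
Taking $u=\sqrt{r/r_0}$, the bound becomes $S(r)\lesssim r(r_0/r)^{1/4}$. So there is a constant $K$ such that $\mathbb P(S(r)>r/2)\le e^{-\sqrt{r/r_0}}$ for $r\ge Kr_0$.

If $S(2^jr)\le2^{j-1}r$ for all $j\ge0$, then $\Omega\le r$. Thus $\mathbb P(\Omega>r)\le\sum_{j\ge0}e^{-\sqrt{2^jr/r_0}}$ for $r\ge Kr_0$, and integration gives $\mathbb E\Omega\lesssim r_0$. ∎

We also use two elementary inequalities, the first of which follows from (2.1):
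$$
h_b(v+\xi)\le\tfrac12v^2+b\,\xi_+,\qquad \tfrac12\|w'-w\|^2\ge\tfrac14\|w'\|^2-\tfrac12\|w\|^2.\tag{A.4}
$$

### A.2 Preliminary results

Consider Algorithm 1 with a finite schedule, and define
$$
c_t=C_{t+1}-C_t,\qquad d_t=c_{t+1}-c_t,\qquad r_t=\mathbf 1-Zw_t,\qquad v_t=a_{t+1}-a_t.
$$
The part of the step removed by the projection is $\xi_t=r_t-v_t$. The key quantity is
$$
Q_t=\tfrac12\|v_t\|^2+c_tX_t,\qquad X_t=\langle\mathbf 1,(\xi_t)_+\rangle.
$$

**Lemma A.2.** *For all $t\ge0$, $b>0$ and $w\in\mathcal H$,*
$$
H_b(w_t)\le Q_t+(b-c_t)X_t,\tag{A.5}
$$
$$
Q_{t+1}+\tfrac12\|Z^*v_t\|^2\le Q_t+d_tX_t=\tfrac12\|v_t\|^2+c_{t+1}X_t,\tag{A.6}
$$
$$
\sum_{s=1}^tQ_s+\tfrac12\|w_t-w\|^2\le\tfrac12\|w\|^2+\langle a_t,\mathbf 1-Zw\rangle-\tfrac12\sum_{s<t}\|v_s\|^2+\sum_{s<t}d_sX_s.\tag{A.7}
$$

*Proof.* Inequality (A.5) follows from (A.4) and $r_t=v_t+\xi_t$.

If $\xi_t^i>0$, then $a^i_{t+1}=C_{t+1}$, so $v^i_t\ge c_t$ and $v^i_{t+1}\le c_{t+1}$. If $\xi^i_t<0$, then $a^i_{t+1}=0$, so $v^i_t\le0\le v^i_{t+1}$. Therefore
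$$
\langle v_t,\xi_t\rangle\ge c_tX_t,\qquad\langle v_{t+1},\xi_t\rangle\le c_{t+1}X_t.
$$
The first inequality says that $Q_t\le\langle v_t,r_t\rangle-\frac12\|v_t\|^2$. Apply it at time $t+1$, with $r_{t+1}=\xi_t+(I-ZZ^*)v_t$:
$$
Q_{t+1}\le c_{t+1}X_t+\langle v_{t+1},(I-ZZ^*)v_t\rangle-\tfrac12\|v_{t+1}\|^2\le c_{t+1}X_t+\tfrac12\|(I-ZZ^*)v_t\|^2.
$$
Since $0\preceq I-ZZ^*\preceq I$, the last squared norm is at most $\|v_t\|^2-\|Z^*v_t\|^2$. This proves (A.6).

Finally, $w_{t+1}=w_t+Z^*v_t$ gives
$$
\begin{aligned}
\tfrac12\|w_{t+1}-w\|^2-\tfrac12\|w_t-w\|^2&=\langle v_t,\mathbf 1-Zw\rangle-\langle v_t,r_t\rangle+\tfrac12\|Z^*v_t\|^2\\
&\le\langle v_t,\mathbf 1-Zw\rangle-\tfrac12\|v_t\|^2-Q_{t+1}+d_tX_t.
\end{aligned}
$$
Summation gives (A.7). ∎

For Algorithm 2 we use the energy of [5] in a frame that moves with the diverging multipliers. Let
$$
s_t=\frac{t+\alpha-1}{\alpha-1},\qquad W_t=\sum_{j=1}^ts_j\le\alpha s_t^2.
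$$
Then $\alpha_t=(s_t-1)/s_{t+1}$, and $s_{t+1}(s_{t+1}-1)\le s_t^2$ because $\alpha\ge3$. In this part we set $v_t=a_{t+1}-\tilde a_t$ and $\xi_t=\mathbf 1-Z\tilde w_t-v_t$.

Fix $T$ and $\tau\in[A_T,\infty]$, and let $g$ minimize $H_c(w)+\|w\|^2/(2\tau)$. The optimality condition is
$$
Z^*b=g/\tau,\qquad b=\operatorname{proj}_{[0,c]^n}(\mathbf 1-Zg).
$$
Define
$$
D_t=a_t-A_tb,\qquad E_t=s_tD_t-(s_t-1)D_{t-1},\qquad\Gamma(\xi)=c\langle\mathbf 1,\xi_+\rangle-\langle b,\xi\rangle,
$$
with $E_0=0$. The function $\Gamma$ is convex and nonnegative. If $c=\infty$, then $\xi_t\le0$ and we read $\infty\cdot0$ as $0$.

**Lemma A.3.** *For $t\le T$,*
$$
\|w_t\|\le(4\alpha+1)\|g\|,\qquad\tfrac12\|E_t\|^2+\sum_{j<t}s_{j+1}W_{j+1}\Gamma(\xi_j)\le8\alpha W_t\|g\|^2.
$$
*The same holds if the weights $1/n$ are replaced by arbitrary positive weights summing to one.*

*Proof.* Put $\varphi_t=Z^*D_t=w_t-A_tg/\tau$ and $\zeta=\mathbf 1-Zg-b$. For $t<T$ let $\mu_t=1-\tilde A_t/\tau$, a nonincreasing sequence in $[0,1]$. Since $A_{t+1}=\tilde A_t+1$,
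$$
D_{t+1}-\tilde D_t=v_t-b=\zeta-\xi_t+Z(\mu_tg-\tilde\varphi_t).
$$
Write $s=s_{t+1}$. Then $E_{t+1}-E_t=s(v_t-b)$, so
$$
\tfrac12\|E_{t+1}\|^2-\tfrac12\|E_t\|^2+\tfrac{s^2}2\|v_t-b\|^2=s\langle\zeta+\mu_tZg-\xi_t,E_{t+1}\rangle-s\langle\tilde\varphi_t,Z^*E_{t+1}\rangle.\tag{A.8}
$$

The projection gives $\langle\xi_t,a_{t+1}\rangle=cA_{t+1}\langle\mathbf 1,(\xi_t)_+\rangle$ and $\langle\xi_t,a_t\rangle\le cA_t\langle\mathbf 1,(\xi_t)_+\rangle$. Also $sA_{t+1}-(s-1)A_t=W_{t+1}$. Hence
$$
\langle\xi_t,E_{t+1}\rangle\ge W_{t+1}\Gamma(\xi_t).
$$
Next, $\|\varphi_{t+1}-\tilde\varphi_t\|\le\|v_t-b\|$, so polarization gives
$$
\langle\tilde\varphi_t,\,s\varphi_{t+1}-(s-1)\varphi_t\rangle\ge\tfrac s2\|\varphi_{t+1}\|^2-\tfrac{s-1}2\|\varphi_t\|^2-\tfrac s2\|v_t-b\|^2.
$$
Insert both bounds in (A.8) and sum:
$$
\tfrac12\|E_t\|^2+\tfrac{s_t^2}2\|\varphi_t\|^2+\sum_{j<t}s_{j+1}W_{j+1}\Gamma(\xi_j)\le\sum_{j<t}s_{j+1}\langle\zeta+\mu_jZg,E_{j+1}\rangle.\tag{A.9}
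$$

To bound the right side, use $D_0=0$ to write
$$
\sum_{j<t}\mu_js_{j+1}E_{j+1}=\mu_{t-1}s_t^2D_t+\sum_{j=1}^{t-1}\big(\mu_{j-1}s_j^2-\mu_js_{j+1}(s_{j+1}-1)\big)D_j.
$$
The coefficients are nonnegative and sum to at most $W_t+s_1(s_1-1)\le2W_t$. The same is true with every $\mu_j$ replaced by $1$. Moreover $\langle\zeta,D_j\rangle\le0$, since $a_j/A_j\in[0,c]^n$ and $b$ is a projection onto this set.

The right side of (A.9) is therefore at most $2W_t\|g\|\max_{j\le T}\|\varphi_j\|$. Taking $t$ where the maximum is attained gives $\max_j\|\varphi_j\|\le4\alpha\|g\|$, and both claims follow. The argument did not use that the weights are equal. ∎

### A.3 Proof of Theorem 4.1

Let $c<\infty$, so that $c_t=c$ and $d_t=0$. By (A.6) the sequence $Q_s$ is nonincreasing, and (A.5) gives $\sum_{s=1}^tQ_s\ge tH_c(w_t)$. Since $a_t=\sum_{s<t}v_s$ and $a_t/t\in[0,c]^n$,
$$
\langle a_t,\mathbf 1-Zw\rangle-\tfrac12\sum_{s<t}\|v_s\|^2\le t\Big(\Big\langle\frac{a_t}t,\mathbf 1-Zw\Big\rangle-\frac12\Big\|\frac{a_t}t\Big\|^2\Big)\le tH_c(w).\tag{A.10}
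$$
Substituting in (A.7) proves (4.1). For fixed data, $t$ and $w$, neither side depends on $c$ once $c$ is large enough. This gives the case $c=\infty$. ∎

### A.4 Proof of Theorem 4.2 and its corollaries

Fix a time $T$ and a deterministic $w$. Write $\mathcal E_t=\mathbb E\,\mathcal E([f_{w_t}])$ and $M=\max_{t\le T}\mathbb E\|w_t\|^2<\infty$. In each case the result follows by taking the infimum over $w$.

**Case $\theta=1$.** Theorem 4.1, (A.2) and (A.4) give
$$
\mathbb EL_n([f_{w_T}])-L_*+\frac{\mathbb E\|w_T\|^2}{4T}\le e(w)+\frac{\|w\|^2}T.
$$
Now apply (A.1) with $\tau=4T$.

**Case $\theta<1$.** Here $c_t$ is decreasing, so $d_t\le0$ and $C_t-c_0\le\sum_{s=1}^tc_s\le C_t$. Let $G_t=\mathbb EQ_t-c_tL_*$ and $\omega=\omega(8\max\{1,c\}T^\theta)$. From (A.5), the bound $h_b(s)\ge bs_+-b^2/2$, and (A.1),
$$
\frac{G_t}{c_t}\ge\frac{\mathcal E_t}2-\frac{c_t}2-\frac M{8C_T}-\omega\qquad(t\le T).\tag{A.11}
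$$
In (A.7) use $\langle a_t,\mathbf 1-Zw\rangle\le C_tL_n(f_w)$, take expectations, and recall that $L_*\le1$:
$$
\sum_{s=1}^tG_s+\tfrac14\mathbb E\|w_t\|^2+\tfrac12\sum_{s<t}\mathbb E\|v_s\|^2\le\|w\|^2+c_0+C_Te(w).\tag{A.12}
$$
Set $B=\|w\|^2+c_0+\frac12\sum_{s=1}^Tc_s^2+C_T(e(w)+\omega)$. Combining (A.11) and (A.12),
$$
\tfrac14\mathbb E\|w_t\|^2+\tfrac12\sum_{s<t}\mathbb E\|v_s\|^2\le B+\frac M8\qquad(t\le T).
$$
Hence $M\le8B$ and $\sum_{s<T}\mathbb E\|v_s\|^2\le4B$. By (A.12), also $\sum_{s=1}^TG_s\le B$.

To pass to the last iterate, divide (A.6) by $c_{t+1}$:
$$
\frac{Q_{t+1}}{c_{t+1}}\le\frac{Q_t}{c_t}+\Big(\frac1{c_{t+1}}-\frac1{c_t}\Big)\frac{\|v_t\|^2}2.
$$
Iterate from $t$ to $T$, multiply by $c_t$, and sum over $1\le t\le T$:
$$
\frac{G_T}{c_T}\sum_{t=1}^Tc_t\le\sum_{t=1}^TG_t+\frac12\sum_{t=1}^{T-1}C_t\Big(\frac1{c_{t+1}}-\frac1{c_t}\Big)\mathbb E\|v_t\|^2.
$$
Since $c_t\asymp t^{\theta-1}$ and $|d_t|\lesssim t^{\theta-2}$, the factor $C_t(1/c_{t+1}-1/c_t)$ is bounded. Also $\sum_{t=1}^Tc_t\asymp C_T$. Thus $G_T/c_T\lesssim B/C_T$. Finally $c_T\sum_{t=1}^Tc_t\le2B$, so (A.11) gives $\mathcal E_T\lesssim B/C_T$, as required.

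**Case $\theta>1$.** Now $c_t$ increases to infinity and $0\le(t+1)d_t\lesssim c_t$. By (A.6), $Q_t/c_t$ is nonincreasing. Therefore
$$
X_t\le Q_0/c_0=h_{c_0}(1)/c_0\le1.
$$
Let $G_t=\mathbb EQ_t-L_*$ and $\omega=\omega(8T)$. We have $L_n([f_{w_t}])\le H_2(w_t)$, so (A.5) and (A.1) give
$$
G_t\ge\tfrac12\mathcal E_t+(c_t-2)\mathbb EX_t-\frac M{8T}-\omega\qquad(t\le T).\tag{A.13}
$$
Inequality (A.10) holds with $H_\infty$ for every schedule. Hence (A.7) gives
$$
\sum_{s=1}^tG_s+\tfrac14\mathbb E\|w_t\|^2\le\|w\|^2+Te(w)+\sum_{s<t}d_s\mathbb EX_s.\tag{A.14}
$$
The constant $K_0=1+d_0+\sum_{s\ge1}(2+d_s-c_s/2)_+$ is finite. Set $B=\|w\|^2+K_0+T(e(w)+\omega)$. Combining (A.13) and (A.14),
$$
\tfrac14\mathbb E\|w_t\|^2+\tfrac12\sum_{s=1}^tc_s\mathbb EX_s\le B+\frac M8\qquad(t\le T).
$$
Hence $M\le8B$ and $\sum_{s=1}^Tc_s\mathbb EX_s\le4B$.

By (A.6), $TQ_T\le\sum_{t=1}^TQ_t+\sum_{s<T}s\,d_sX_s$. Together with (A.14), this yields
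$$
TG_T\le B+\sum_{s<T}(s+1)d_s\mathbb EX_s\lesssim B.
$$
Since $(2-c_T)_+\lesssim1/T$, inequality (A.13) gives $\mathcal E_T\lesssim B/T$. ∎

*Proof of Corollary 4.1.* Take $p=1$ and $\kappa=0$, so that $\nu=1$. For each fixed $w$, (4.2) gives $\limsup_n\mathcal E_{t_n}\lesssim\mathcal E(f_w)$. Hence $\mathcal E_{t_n}\to0$.

Each of our losses is convex with $\ell'(0)<0$. By [4] there is a convex function $\psi$, vanishing only at zero, such that $\psi(\mathcal R(f)-\mathcal R_*)\le\mathcal E(f)$. Jensen's inequality gives the first claim, and (2.2) gives the second. ∎

*Proof of Corollary 4.2.* The unit ball of $H^s$ has sup-norm entropy $O(\varepsilon^{-d/s})$ [6]. So we may take $p=d/(2s)$, and $\kappa=\nu=1$.

Extend $f_P$ to $\mathbb R^d$ and truncate its Fourier transform at frequency $t^{1/(2s)}$. The resulting function $f$ satisfies $\|f-f_P\|_{L^2}^2+\|f\|^2_{H^s}/t\lesssim t^{-r/s}$. By (2.2),
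$$
\Phi(t)\lesssim t^{-r/s}+\frac{t^{d/(2s)}}n.
$$
This gives the first rate. The second follows from $\mathcal R(f)-\mathcal R_*\le\|[f]-f_P\|_{L^2(P)}$.

Hold-out selection for the square loss among $J$ functions with values in $[-1,1]$ has expected excess risk $\lesssim\min\mathcal E+\log(2J)/n$ [20, Theorem 7.2]. Here $\log J\lesssim\log n$, so the additional term is negligible. ∎

### A.5 Proof of Theorem 4.3

Recovering a primal solution by averaging is a standard device for accelerated dual methods [21]. Apply Lemma A.3 with $\tau=A_T$. Let $T'=\lfloor T/2\rfloor$ and $W=W_T-W_{T'}\asymp T^2$. The weights defining $\bar w_T$ are $s_{t+1}/W$. Averaging the identity $\mathbf 1-Z\tilde w_t=v_t+\xi_t$ gives
$$
\mathbf 1-Z\bar w_T=b+\bar E+\bar\xi,\qquad\bar E=\frac{E_T-E_{T'}}W,
$$
where $\bar\xi$ is the corresponding average of the $\xi_t$. Since $H_c(g)=\langle b,\mathbf 1-Zg\rangle-\frac12\|b\|^2$, inequality (A.4) yields
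$$
H_c(\bar w_T)-H_c(g)\le\tfrac12\|\bar E\|^2+\Gamma(\bar\xi)+\frac{\langle g,g-\bar w_T\rangle}\tau.
$$
We have $W_{t+1}\asymp T^2$ on the averaging window. Lemma A.3 and the convexity of $\Gamma$ therefore give
$$
\|\bar w_T\|\lesssim\|g\|,\qquad H_c(\bar w_T)-H_c(g)\lesssim\|g\|^2/\tau.\tag{A.15}
$$

For deterministic $w$, the minimality of $g$ and (A.2) imply
$$
\mathbb EH_c(g)-L_*+\frac{\mathbb E\|g\|^2}{2\tau}\le e(w)+\frac{\|w\|^2}{2\tau}.
$$
By (A.1) with parameter $4\tau$, the left side is at least $\mathbb E\|g\|^2/(4\tau)-\omega(4\tau)$. Thus both $\mathbb E\|g\|^2/\tau$ and $\mathbb EH_c(g)-L_*$ are $\lesssim\Phi(\tau)$. Applying (A.1) to $\bar w_T$ and using (A.15) proves the bound. Its consequences follow as in Section A.4. ∎

### A.6 Proof of Theorem 4.4

When its projection is inactive, a coordinate of Algorithm 2 obeys
$$
a_{t+1}-a_t=\alpha_t(a_t-a_{t-1})+r_t,\tag{A.16}
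$$
where $r_t=1-y\langle\tilde w_t,x\rangle$ is its residual. Increments and positions are increasing functions of the residuals, and $r_t\equiv1$ produces $A_t$. Changing one residual by $\chi$ changes each later $a_t$ and $\tilde a_t$, $t\le T$, by at most $2T|\chi|$.

**Step 1: a collision at a prescribed time.** Let $T\to\infty$ and $\delta=\delta_T\to0$. For $R\ge1$ and $\varrho\in[1,4]$, consider two sequences that start at zero and obey (A.16) for $t<T$, with
$$
r^1_t=1-\frac{z_t}R,\qquad r^2_t=1+\frac\delta3-z_t,\qquad z_t=\frac\varrho{A_T}\Big(\tilde a^1_t+\frac{\tilde a^2_t}R\Big).\tag{A.17}
$$
In this step the $O(\cdot)$ constants depend only on $\alpha$. We have $|z_t|\lesssim T^{-1}\sum_{j<t}(|r^1_j|+|r^2_j|)$, so the discrete Gronwall lemma shows that the residuals are $O(1)$. Applied to differences, the same argument gives:

**(P)** *If errors of total absolute value $\chi$ are added to the formulas for $r^1_t$ and $r^2_t$, then the multipliers change by $O(T\chi)$ and $z_t$ changes by $O(\chi/T)$.*

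Boundedness gives $r^1_t=1+O(1/R)$. Hence, with $s=t/T$,
$$
r^2_t=1-\varrho s^2+O(1/R)+o(1).
$$
Now $a_t-a_{t-1}=\sum_{j<t}\alpha_{j+1}\cdots\alpha_{t-1}r_j$, and the product equals $(j/t)^\alpha(1+o(1))$ as $j\to\infty$. Comparing with Riemann sums we obtain, uniformly in $t\le T$,
$$
\frac{a^2_t-a^2_{t-1}}T=F'(s)+O(1/R)+o(1),\qquad\frac{a^2_t}{T^2}=F(s)+O(1/R)+o(1),
$$
where
$$
F(s)=k\Big(s^2-\frac\varrho{\varrho_0}s^4\Big),\qquad k=\frac1{2(\alpha+1)},\qquad\varrho_0=\frac{2(\alpha+3)}{\alpha+1}\in(2,3].
$$

Fix $R$ large, depending only on $\alpha$. The value $F(1)$ is positive for $\varrho=1$ and negative for $\varrho=4$. So for large $T$ we can choose $\varrho$, by continuity, such that $a^2_T=-kT$. Necessarily $\varrho=\varrho_0+O(1/R)+o(1)$.

For $\varrho=\varrho_0$, the function $F$ is positive on $(0,1)$ and $F'(1)=-2k$. In particular, the increments of $a^2$ are at most $-3kT/2$ for $s$ near $1$. We conclude that
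$$
\begin{gathered}
\tfrac12\le r^1_t\le\tfrac32,\quad-3\le r^2_t\le\tfrac32\quad(t<T),\qquad r^2_t\ge\tfrac18\quad(t\le T/2),\\
a^2_t\ge kT/2\quad(T/2\le t<T),\qquad a^2_T=-kT.
\end{gathered}\tag{A.18}
$$

**Step 2: reduction to a density statement.** Fix a unit vector $e_0$. Let $P_0$ have $x=e_0$ and $P_0(y=1)=1/3$. Consider all distributions $P=\frac12P_0+\frac12P'$, where $P'$ is a probability measure on the product of the unit ball and $\{-1,1\}$. With the topology of weak convergence, they form a completely metrizable space. For $j\ge1$ let
$$
\mathcal U_j=\Big\{P:\inf_wL(f_w)<\frac29+\frac1j\Big\},\qquad
\mathcal V_j=\Big\{P:\ \mathbb P\big(\langle w_{t_n},e_0\rangle>0\big)>1-\frac1j\text{ for some }n\ge j\Big\}.
$$
Both sets are open. For $\mathcal V_j$ this follows from the portmanteau theorem, since $w_{t_n}$ is continuous in the sample.

The component $\frac12P_0$ contributes at least $2/9$ to $L(f)$, with equality exactly when $f(e_0)=-1/3$. The set $\mathcal U_j$ is dense. Indeed, any $P'$ is approximated by finitely supported measures whose inputs each carry one label and are linearly independent together with $e_0$. For these, interpolation attains the value $2/9$.

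Suppose that each $\mathcal V_j$ is dense too. By Baire's theorem some $P$ belongs to all these sets. For this $P$ we have $\inf_wL(f_w)=L_*=2/9$. Along a minimizing sequence, $f_w(e_0)\to-1/3$ and the error on $P'$ tends to zero, so $\mathcal R_*=1/6$. Any $w$ with $\langle w,e_0\rangle>0$ has $\mathcal R(f_w)\ge1/3$. The theorem follows, and it remains to prove that $\mathcal V_j$ is dense.

**Step 3: a dense family with stable dynamics.** Consider finitely supported distributions $P^\circ$ in our space made of the following atoms.

- *Base atoms.* Their inputs are linearly independent and include $e_0$. Each input carries both labels, and $\mathbb E[y\mid e_0]=-1/3$.
- Two *rare atoms* at $(0,+1)$, with masses $m$ and $m/R^2$ for some $m>0$.

Such distributions are dense, so it suffices to approximate each of them by elements of $\mathcal V_j$.

Let $S$ be the span of the base inputs, and let $g\in S$ interpolate $\mathbb E[y\mid x]$ on them. Then $b=\mathbf 1-Zg$ has entries in $(0,2)$, and $Z^*b=0$ for the weights $P^\circ$. Run Algorithm 2 with these weights.

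Lemma A.3 with $\tau=\infty$ gives $E_t=O(t)$. Since $D_t=(1-1/s_t)D_{t-1}+E_t/s_t$, we get $D_t=O(t)$ and $D_t-D_{t-1}=O(1)$. Hence
$$
\frac{a_t}{A_t}\to b,\qquad\frac{a_t-a_{t-1}}{A_t-A_{t-1}}\to b.\tag{A.19}
$$
As $c\ge2$, the projection is eventually inactive. From then on $u_t=w_t-g$ satisfies
$$
u_{t+1}=(I-\Sigma)\tilde u_t,\qquad\Sigma=\mathbb E[x\otimes x],\qquad0\prec\Sigma\preceq I\text{ on }S.
$$
Since $\alpha_t\to1$, the matrix mapping $(u_t,u_{t-1})$ to $(u_{t+1},u_t)$ converges. The eigenvalues of its limit solve $\lambda^2-2q\lambda+q=0$, where $q\in[0,1)$ is an eigenvalue of $I-\Sigma$. They have modulus $\sqrt q<1$. So in a suitable norm on $S\times S$, all matrices near the limit are contractions with a common factor smaller than one. In particular $u_t\to0$.

**Step 4: the perturbation.** For large $n$ let $T=t_n$ and $\delta=2R^2/(kmT)$. Take $\varrho$ from Step 1 and define $\varepsilon>0$ by $mR\varepsilon^2=\varrho/A_T$. Choose a unit vector $e_1\perp S$ and move the rare inputs to
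$$
\varepsilon e_1\qquad\text{and}\qquad R\varepsilon e_1+\delta e_0.
$$
The resulting distributions converge to $P^\circ$. We show that, for a sample of size $n$ from the $n$th one, $\langle w_T,e_0\rangle>0$ with probability tending to one.

Because $T^2=o(n)$, we can choose $\pi_n=o(1/T)$ with $\sqrt n\,\pi_n\to\infty$. With probability tending to one, all empirical weights are within $\pi_n$ of the true weights. We work on this event. Let $u_t$ now denote the projection of $w_t-g$ onto $S$. Since $\langle g,e_0\rangle=-1/3$, the rare atoms have the residuals (A.17), up to errors
$$
O(\pi_n)+\delta\,|\langle\tilde u_t,e_0\rangle|,\tag{A.20}
$$
as long as their multipliers are $O(T^2)$.

Fix $\eta\in(0,1)$ smaller than every entry of $b$ and of $2\cdot\mathbf 1-b$. Since $\delta T$ is constant, we may also take $\eta$ so small that a total error $2\eta\delta T$ in (P) changes the multipliers by at most $kT/4$.

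Next fix a large $t_0$. We require that, in the run of Step 3, the contraction is in force from time $t_0$, the pair $(u_{t_0},u_{t_0-1})$ is sufficiently small relative to $\eta$, and both ratios in (A.19) are within $\eta/2$ of $b$ at time $t_0$. As $n\to\infty$, the first $t_0$ iterates of the perturbed run converge to those of Step 3. During these steps the rare residuals are $1+o(1)$.

We claim that, for large $n$, the following hold at every step $t_0\le t<T$:

1. $\|\tilde u_t\|\le\eta$, and no base multiplier is projected.
2. The rare residuals are at most $4$ in absolute value, and no rare multiplier is projected unless $t=T-1$.

Assume this before step $t$. The rare atoms contribute $O(\delta)$ to the recursion in $S$, so
$$
u_{j+1}=(I-\Sigma+o(1))\tilde u_j+o(1)\qquad(t_0\le j<t),
$$
uniformly in $j$. The contraction gives $\|u_j\|\le\eta/3$ for $t_0-1\le j\le t$. The base residuals are then within $\eta$ of $b$. By the monotonicity of (A.16), the base multipliers stay within $\eta A_{t+1}$ of $A_{t+1}b$, hence inside the box. This proves the first statement.

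The errors (A.20) are now each $o(1)$, and their total is at most $\eta\delta T+o(1)$. By (P), the rare residuals differ from those of Step 1 by $o(1)$. The rare multipliers, before projection, differ by at most $kT/4$. Together with (A.18), this proves the second statement and closes the induction.

At the last step, the unprojected value of $a^2_T$ is at most $-3kT/4$, while all other multipliers are inside the box. Without the projection we would have $\|u_T\|\le\eta/3$. The projection increases $\langle w_T,e_0\rangle$ by at least
$$
(1+o(1))\,\frac m{R^2}\,\delta\,\frac{3kT}4=\frac32+o(1).
$$
Therefore $\langle w_T,e_0\rangle\ge-\frac13-\frac\eta3+\frac32+o(1)>0$. The perturbed distributions belong to $\mathcal V_j$ for all large $n$, so $\mathcal V_j$ is dense. ∎

## References

1. V. Apidopoulos, T. Poggio, L. Rosasco, S. Villa, *Iterative regularization in classification via hinge loss diagonal descent*, arXiv:2212.12675.
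2. A. Attia, T. Koren, *Algorithmic instabilities of accelerated gradient descent*, NeurIPS, 2021.
3. P. Bartlett, O. Bousquet, S. Mendelson, *Local Rademacher complexities*, Ann. Statist., 2005.
4. P. Bartlett, M. Jordan, J. McAuliffe, *Convexity, classification, and risk bounds*, J. Amer. Statist. Assoc., 2006.
5. A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2009.
6. M. Birman, M. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb., 1967.
7. O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Math., 2002.
8. A. Buna, S. X. Liu, P. Rebeschini, *Minimax optimal early-stopped gradient descent for Gaussian mixture classification*, arXiv:2608.06250.
9. L. Calatroni, G. Garrigos, L. Rosasco, S. Villa, *Accelerated iterative regularization via dual diagonal descent*, SIAM J. Optim., 2021.
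10. L. Chizat, *Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing*, preprint, 2024.
11. T.-T. Frieß, N. Cristianini, C. Campbell, *The kernel-Adatron algorithm: a fast and simple learning procedure for support vector machines*, ICML, 1998.
12. G. Garrigos, L. Rosasco, S. Villa, *Iterative regularization via dual diagonal descent*, J. Math. Imaging Vision, 2018.
13. A. Iusem, A. De Pierro, *A simultaneous iterative method for computing projections on polyhedra*, SIAM J. Control Optim., 1987.
14. J. Lin, L. Rosasco, D.-X. Zhou, *Iterative regularization for learning with convex loss functions*, J. Mach. Learn. Res., 2016.
15. A. Neubauer, *On Nesterov acceleration for Landweber iteration of linear ill-posed problems*, J. Inverse Ill-Posed Probl., 2017.
16. N. Pagliana, L. Rosasco, *Implicit regularization of accelerated methods in Hilbert spaces*, NeurIPS, 2019.
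17. S. Paik, K. Zhou, M. Telgarsky, R. J. Tibshirani, *Basic inequalities for first-order optimization with applications to statistical risk analysis*, arXiv:2512.24999.
18. G. Raskutti, M. Wainwright, B. Yu, *Early stopping and non-parametric regression: an optimal data-dependent stopping rule*, J. Mach. Learn. Res., 2014.
19. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro, *The implicit bias of gradient descent on separable data*, J. Mach. Learn. Res., 2018.
20. I. Steinwart, A. Christmann, *Support Vector Machines*, Springer, 2008.
21. P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.
22. J. Wu, P. Bartlett, M. Telgarsky, B. Yu, *Benefits of early stopping in gradient descent for overparameterized logistic regression*, ICML, 2025.
23. Y. Yang, *Minimax nonparametric classification, Part I: rates of convergence*, IEEE Trans. Inform. Theory, 1999.
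24. Y. Yao, L. Rosasco, A. Caponnetto, *On early stopping in gradient descent learning*, Constr. Approx., 2007.
25. T. Zhang, *Statistical behavior and consistency of classification methods based on convex risk minimization*, Ann. Statist., 2004.
26. T. Zhang, B. Yu, *Boosting with early stopping: convergence and consistency*, Ann. Statist., 2005.
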